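\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\cone}{\operatorname{cone}}

\title{Interior Reductions of Bishop--Phelps Cones:\\ A Hilbert--Daugavet Dichotomy with Applications to Co-Radiant Sets}
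\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The separation theory of regular co-radiant sets uses two conical constructions: interior reductions, which remove from a cone the directions near its boundary, and Bishop--Phelps cones, which perform the separation. We determine the spaces in which the two are compatible. In a real normed space of dimension at least three, the interior reductions of Bishop--Phelps cones are again Bishop--Phelps cones if and only if the space is an inner product space or has the Daugavet property. Neither completeness nor smoothness is assumed, and the reduced cone may be defined by a different functional. The same two classes are characterized by the strict separation property for nested reductions, and by the sublevel sets of radial profile functions. They are also the only spaces in which \(\|\Id-P\|\) is determined by \(\|P\|\) and \(\ker P\) for rank-one projections \(P\). As a tool, we extend the Birkhoff--James characterization of inner product spaces to norms whose orthogonality is symmetric up to a linear term.
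\end{abstract}

\section{Introduction}

The cones
\[
C(f,\alpha)=\{x\in X:f(x)\ge\alpha\|x\|\},\qquad \|f\|=1,\quad 0<\alpha<1,
\]
go back to Bishop and Phelps \cite{BP}. They entered nonconvex vector optimization as separating objects, notably in the work of Kasimbeyli \cite{Kas}. Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite{GMP} described this kind of separation by means of the strict separation property (SSP). Every closed convex cone with a closed bounded base is of this type for some equivalent norm \cite{Pet}. For a fixed norm, the behaviour of the family depends on the geometry of the space. For instance, it contains arbitrarily narrow neighbourhoods of every direction exactly when all unit vectors are denting points of the unit ball \cite{GM2}.

Co-radiant sets model approximate efficiency \cite{GJN}. To separate those without a norm-base, Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM1} introduced the interior reductions \(K^{-\varepsilon}\) of a cone \(K\). They used them to define regular co-radiant sets, and proved that the SSP survives along the inner approximating sequence \((K^{-1/n})\). The separating sets that they obtain have the form \(\{x:f(x)-\alpha\|x\|\ge\lambda\}\). These sets are themselves co-radiant and have no norm-base, so their own reductions are the first ones to compute. This suggests a question: \emph{in which normed spaces are the interior reductions of Bishop--Phelps cones again Bishop--Phelps cones?}

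In this paper we show that there are two cases, which lie at opposite ends of Banach space geometry. In an inner product space,
\[
C(f,\alpha)^{-\varepsilon}=C\bigl(f,\ \alpha\sqrt{1-\varepsilon^2}+\varepsilon\sqrt{1-\alpha^2}\bigr)
\qquad(\alpha^2+\varepsilon^2<1).
\]
In a space with the Daugavet property, such as \(C[0,1]\), \(L_1[0,1]\) or \(L_\infty[0,1]\),
\[
C(f,\alpha)^{-\varepsilon}=C\Bigl(f,\ \frac{\alpha+\varepsilon}{1-\varepsilon}\Bigr).
\]
Our main result, Theorem~\ref{thm:main}, states that in dimension at least three there are no other examples. This holds even if the functional and the aperture of the reduced cone may depend arbitrarily on \(f\), \(\alpha\) and \(\varepsilon\), and even if only the values \(\varepsilon=1/n\) are tested. The restriction on the dimension is necessary.

The result has a counterpart for operators, because the reductions of a half-space record the norms of the projections onto its boundary. In Hilbert spaces, \(\|\Id-P\|=\|P\|\) for every nontrivial projection \(P\); see \cite{Szyld}. Conversely, this identity for rank-one projections makes Birkhoff orthogonality symmetric, and so forces an inner product in dimension at least three \cite{James47,Amir}. In Daugavet spaces, \(\|\Id-P\|=1+\|P\|\) for rank-one \(P\); see \cite{KSSW}, and \cite{KL} for consequences concerning minimal projections. Kadets, Mart\'in and Mer\'i \cite[Proposition~2.2]{KMM} observed that an identity \(\|\Id+T\|=\varphi(\|T\|)\) for \emph{all} rank-one operators implies the Daugavet property. Langemets \cite{Lan} recently showed that it suffices to assume the Daugavet equation for the operators \(T^2\), or for the operators \(-T^2\), with \(T\) of rank one. Here we test only rank-one projections, prescribe no formula, and let the unknown function vary with the kernel. The Hilbert and Daugavet identities turn out to be the only possibilities. We know of no earlier characterization of this kind.

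The proof splits into two cases by James' theorem on uniformly non-square spaces \cite{James64}. If the space contains almost square planes, then the unit ball of an ultrapower has a face of diameter two. We show that this property passes from one functional to all nearby ones, and deduce the Daugavet property. The final connectedness argument is similar in spirit to that of \cite[Theorem~2.2]{Lan}.

Otherwise the completion is reflexive, and letting \(\varepsilon\to0\) shows that Birkhoff orthogonality is symmetric up to a linear term. We then move a plane through a three-dimensional subspace without changing its defect in the parallelogram law. This produces so many symmetries of the defect that it must vanish. Recognizing ellipsoids through linear equivalences between plane sections is an idea of Auerbach, Mazur and Ulam \cite{AMU}, developed further in \cite{Iva,IMN}. In our situation, the squared norms of the sections are equivalent only modulo quadratic forms.

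Section~2 collects the definitions and the classical results that we use. Section~3 describes interior reductions through projections and proves the two formulas above. Sections~4 and~5 treat the two cases. Section~6 contains the dichotomy theorem and its consequences for the SSP and for co-radiant sets.

\section{Preliminaries}

We work in a real normed space \(X\) with \(\dim X\ge2\), not necessarily complete. Its dual is \(X^*\), and \(B_X\), \(B_X^\circ\), \(S_X\) are its closed unit ball, open unit ball and unit sphere. For \(f\in X^*\) and \(x\in X\), the operator \(z\mapsto f(z)x\) is written \(f\otimes x\). Projections are bounded and linear. By following lines parallel to \(\ker f\), one sees that
\begin{equation}\label{eq:hull}
\co\{x\in S_X:f(x)=t\}=\{x\in B_X:f(x)=t\}\neq\varnothing
\end{equation}
for \(f\in S_{X^*}\) and \(|t|<1\).

\subsection*{Cones, Interior Reductions and the SSP}

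For a cone \(K\), let \(K^*:=\{g\in X^*:g\ge0\text{ on }K\}\). For \(f\in S_{X^*}\), \(\alpha\ge0\) and \(k\in X^*\), put
\[
C(f,\alpha):=\{x:f(x)\ge\alpha\|x\|\},\qquad
C(k):=\{x:k(x)\ge\|x\|\},
\]
and let \(H_f:=C(f,0)\). By a \emph{Bishop--Phelps cone} we mean a cone \(C(f,\alpha)\) with \(0<\alpha<1\), that is, a cone \(C(k)\) with \(\|k\|>1\). For \(0\le\alpha<1\), the interior of \(C(f,\alpha)\) is \(\{x:f(x)>\alpha\|x\|\}\), and it is dense in \(C(f,\alpha)\).

\begin{definition}[{\cite[Definition~3.1]{GM1}}]
For a cone \(K\) and \(\varepsilon>0\), the \emph{\(\varepsilon\)-interior reduction} is \(K^{-\varepsilon}:=K\setminus\Sigma_\varepsilon(K)\), where
\[
\Sigma_\varepsilon(K):=\cone\bigl((\bd K\cap S_X)+\varepsilon B_X^\circ\bigr)\setminus\{0\}.
\]
\end{definition}

A nonzero vector \(x\) lies in \(\Sigma_\varepsilon(K)\) exactly when \(\|x-v\|<\varepsilon\|v\|\) for some \(v\in\bd K\).

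\begin{definition}[\cite{GMP}]
A pair of cones \((C,K)\) has the \emph{SSP} if the sets \(\co(C\cap S_X)\) and \(\co((\bd K\cap S_X)\cup\{0\})\) are at positive distance.
\end{definition}

\noindent We need only the following part of the separation theory in \cite{GMP}.

\begin{lemma}\label{lem:ssp}
If \(\{0\}\ne C\subset K\) are cones and \((C,K)\) has the SSP, then \(C\subset C(k)\subset K\) for some \(k\in X^*\).
\end{lemma}

\begin{proof}
The Hahn--Banach theorem gives \(k\in X^*\) with \(k>1\) on \(C\cap S_X\) and \(k<1\) on \(\bd K\cap S_X\). Then \(C\subset C(k)\). The convex set \(C(k)\setminus\{0\}\) meets \(K\) and misses \(\bd K\), so it lies in \(K\).
\end{proof}

\subsection*{Geometry of Normed Spaces}

The space \(X\) has the \emph{Daugavet property} if \(\|\Id+T\|=1+\|T\|\) for every bounded rank-one operator \(T\). Equivalently, for all \(x\in S_X\) and \(f\in S_{X^*}\) there are \(y_n\in S_X\) such that
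\begin{equation}\label{eq:daugavet}
f(y_n)\to1,\qquad \|x+y_n\|\to2;
\end{equation}
see \cite[Lemma~2.2]{KSSW}. Completeness plays no role in this equivalence. The space is \emph{uniformly non-square} if
\[
\sup_{x,y\in S_X}\min\{\|x+y\|,\|x-y\|\}<2.
\]
For \(w\ne0\) and \(y\in X\), the directional derivative of the norm is
\[
\tau(w,y):=\inf_{t>0}\frac{\|w+ty\|-\|w\|}{t}
=\max\{g(y):g\in S_{X^*},\ g(w)=\|w\|\}.
\]
The infimum is also the limit as \(t\downarrow0\).

\begin{theorem}[see \cite{James64} for (i) and \cite{DGZ} for (ii), (iii)]\label{thm:classical}
Let \(Y\) be a Banach space.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(Y\) is uniformly non-square, then it is reflexive.
\item If \(Y\) is reflexive, then its norm is Fr\'echet differentiable on a dense subset of \(S_Y\).
\item \textup{(\v Smulian)} Suppose that the norm has Fr\'echet derivative \(g_0\) at \(w\in S_Y\). If \(g_n\in B_{Y^*}\) and \(g_n(w)\to1\), then \(\|g_n-g_0\|\to0\).
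\end{enumerate}
\end{theorem}

\section{Interior Reductions and Hyperplane Projections}

We first describe the reductions of a convex cone through its dual cone. We then obtain bounds that hold in every normed space, and compute the reductions exactly in the two model cases.

\subsection{A Dual Description}

In this subsection, \(K\ne X\) is a closed convex cone with nonempty interior, and \(0<\varepsilon<1\).

\begin{lemma}\label{lem:apollonius}
A nonzero vector \(x\) belongs to \(K^{-\varepsilon}\) if and only if
\[
\|x-v\|\ge\varepsilon\|v\|\qquad\forall v\in X\setminus\intt K.
\]
\end{lemma}

\begin{proof}
The inequality fails for \(v=x\). Hence the condition implies \(x\in\intt K\), and it clearly implies \(x\notin\Sigma_\varepsilon(K)\).

Conversely, let \(x\in K\), \(v\notin\intt K\) and \(\|x-v\|<\varepsilon\|v\|\). There is \(\theta\in[0,1]\) with \(v':=x+\theta(v-x)\in\bd K\). Then
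\[
\varepsilon\|v'\|\ge\varepsilon\|v\|-(1-\theta)\|x-v\|>\theta\|x-v\|=\|x-v'\|,
\]
so \(x\in\Sigma_\varepsilon(K)\).
\end{proof}

\noindent This description is compatible with intersections, which reduces matters to half-spaces.

\begin{proposition}\label{prop:dual}
One has
\[
K^{-\varepsilon}=\{x\in X:\ \varepsilon\|g(x)\Id-g\otimes x\|\le g(x)\quad\forall g\in K^*\}.
\]
In particular, \(K^{-\varepsilon}\) is a closed convex cone, and it increases with \(K\).
\end{proposition}

\begin{proof}
The set \(X\setminus\intt K\) is the union of the half-spaces \(\{g\le0\}\) with \(g\in K^*\cap S_{X^*}\). By Lemma~\ref{lem:apollonius}, \(K^{-\varepsilon}\) is the intersection of the corresponding cones \(H_g^{-\varepsilon}\).

Fix such a \(g\). A nonzero \(x\) with \(g(x)\le0\) is not in \(H_g^{-\varepsilon}\), and it violates the stated inequality. Let \(g(x)=1\). For \(v\in\ker g\) we have \((\Id-g\otimes x)(x-v)=-v\), and the multiples of the vectors \(x-v\) are dense in \(X\). Therefore
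\[
\|\Id-g\otimes x\|=\sup_{v\in\ker g}\frac{\|v\|}{\|x-v\|}.
\]
Since \(\bd H_g=\ker g\), this number is at most \(1/\varepsilon\) exactly when \(x\in H_g^{-\varepsilon}\).
\end{proof}

Write \(N_f(x):=\|\Id-f\otimes x\|\). For \(f\in S_{X^*}\), \(f(x)=1\) and \(s>1\), we have shown that
\begin{equation}\label{eq:halfspace}
x\in H_f^{-1/s}\quad\Longleftrightarrow\quad N_f(x)\le s.
\end{equation}

\subsection{Universal Bounds}

For \(0\le\alpha<1\) and \(0<\varepsilon<1\), put
\[
\beta_-=\beta_-(\alpha,\varepsilon):=\frac{\alpha+\varepsilon}{1+\varepsilon},
\qquad
\beta_+=\beta_+(\alpha,\varepsilon):=\frac{\alpha+\varepsilon}{1-\varepsilon}.
\]
We call \((\alpha,\varepsilon)\) \emph{admissible} if \(\alpha+2\varepsilon<1\), that is, if \(\beta_+<1\). By the next lemma, \(C(f,\alpha)^{-\varepsilon}\) then has nonempty interior, whatever the norm.

\begin{lemma}\label{lem:bounds}
Let \(f\in S_{X^*}\) and \(k\in X^*\).
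\begin{enumerate}[label=\textup{(\roman*)}]
\item \(C(f,\beta_+)\subset C(f,\alpha)^{-\varepsilon}\subset C(f,\beta_-)\) for \(0\le\alpha<1\) and \(0<\varepsilon<1\).
\item Let \(0<\beta<1\). If \(C(k)\subset C(f,\beta)\), then \(\|k\|\le1/\beta\). If \(C(f,\beta)\subset C(k)\), then \(\|k\|\ge1/\beta\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let \(x\in S_X\setminus C(f,\alpha)^{-\varepsilon}\). Lemma~\ref{lem:apollonius} gives \(v\) with \(f(v)\le\alpha\|v\|\) and \(r:=\|x-v\|<\varepsilon\|v\|\le\varepsilon(1+r)\). Hence \(r<\varepsilon/(1-\varepsilon)\), and
\[
f(x)\le\alpha(1+r)+r<\alpha+(1+\alpha)\frac{\varepsilon}{1-\varepsilon}=\beta_+.
\]
Now let \(x\in S_X\) satisfy \(f(x)<\beta_-=\alpha+(1-\alpha)\varepsilon/(1+\varepsilon)\). Choose \(0<r<\varepsilon/(1+\varepsilon)\) and \(y\in S_X\) with \(f(x)-rf(y)\le\alpha(1-r)\). The vector \(v:=x-ry\) has norm at least \(1-r\). Thus \(f(v)\le\alpha\|v\|\) and \(\|x-v\|<\varepsilon\|v\|\), so \(x\notin C(f,\alpha)^{-\varepsilon}\).

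(ii) In the first case, \(k<1\) on \(S_X\cap\{|f|<\beta\}\). By \eqref{eq:hull}, \(k<1\) on \(\beta B_X^\circ\). In the second case, \eqref{eq:hull} gives \(k\ge1\) on \(B_X\cap\{f=\beta\}\), and this set contains vectors of norm arbitrarily close to \(\beta\).
\end{proof}

\noindent These estimates allow us to pass to limits of Bishop--Phelps cones.

\begin{lemma}\label{lem:limits}
Let \(f\in S_{X^*}\), let \((\alpha,\varepsilon)\) be admissible, and put \(K:=C(f,\alpha)\). Then \(K^{-\varepsilon}\) is a Bishop--Phelps cone in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item \((K^{-\varepsilon'},K^{-\varepsilon})\) has the SSP for all \(\varepsilon'>\varepsilon\) close to \(\varepsilon\);
\item \(\alpha=0\), and \(C(f,\alpha')^{-\varepsilon}\) is a Bishop--Phelps cone for all small \(\alpha'>0\).
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that \(D:=\bigcup_{\varepsilon<\varepsilon'<1}K^{-\varepsilon'}\) is dense in \(K^{-\varepsilon}\). Choose \(\varepsilon_1>\varepsilon\) with \((\alpha,\varepsilon_1)\) admissible, and \(u\in K^{-\varepsilon_1}\setminus\{0\}\). Then \(u\in\intt K\). Let \(x\in K^{-\varepsilon}\), \(t>0\) and \(x_t:=x+tu\). Take \(c\in(0,1)\) with \(tu-cx_t\in K\). For \(g\in K^*\), Proposition~\ref{prop:dual} and the inequality \(g(tu)\ge cg(x_t)\) give
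\[
\|g(x_t)\Id-g\otimes x_t\|
\le\frac{g(x)}{\varepsilon}+\frac{g(tu)}{\varepsilon_1}
\le\Bigl(\frac{1-c}{\varepsilon}+\frac{c}{\varepsilon_1}\Bigr)g(x_t).
\]
Hence \(x_t\in D\) for every \(t>0\).

Next we find \(k_j\in X^*\) such that \(C(k_j)\subset K^{-\varepsilon}\) and each point of \(D\) lies in \(C(k_j)\) for all large \(j\). In case (a), apply Lemma~\ref{lem:ssp} along a sequence \(\varepsilon_j'\downarrow\varepsilon\). In case (b), take \(C(k_j)=C(f,\alpha_j)^{-\varepsilon}\) with \(\alpha_j\downarrow0\). Let \(x\in H_f^{-\varepsilon'}\), where \(\varepsilon'>\varepsilon\) and \(f(x)=1\). If \(x\notin C(k_j)\), there is \(v\) with \(f(v)\le\alpha_j\|v\|\) and \(\|x-v\|<\varepsilon\|v\|\). The vector \(v':=v-\alpha_j\|v\|x\) satisfies \(f(v')\le0\), so
\[
\varepsilon'(1-\alpha_j\|x\|)\|v\|\le\varepsilon'\|v'\|\le\|x-v'\|<(\varepsilon+\alpha_j\|x\|)\|v\|.
\]
This is impossible for large \(j\).

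By Lemma~\ref{lem:bounds}, the sequence \((k_j)\) is bounded. Let \(k\) be a weak\(^*\) cluster point. Then \(D\subset C(k)\), so \(K^{-\varepsilon}\subset C(k)\) and \(\|k\|\ge1/\beta_+>1\). If \(k(x)>\|x\|\), then \(x\in C(k_j)\subset K^{-\varepsilon}\) for some \(j\). Taking closures gives \(C(k)\subset K^{-\varepsilon}\).
\end{proof}

\subsection{Two Exact Formulas}

\begin{proposition}\label{prop:formulas}
Let \(f\in S_{X^*}\), \(0\le\alpha<1\) and \(0<\varepsilon<1\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(X\) is an inner product space and \(\alpha^2+\varepsilon^2<1\), then
\[
C(f,\alpha)^{-\varepsilon}=C\bigl(f,\sin(\arcsin\alpha+\arcsin\varepsilon)\bigr).
\]
\item If \(X\) has the Daugavet property, then \(C(f,\alpha)^{-\varepsilon}=C(f,\beta_+)\).
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The set \(\{v\in X:f(v)\le\alpha\|v\|\}\) is dense in the corresponding subset of the completion. By Lemma~\ref{lem:apollonius}, we may therefore assume that \(X\) is complete. A unit vector \(x\in C(f,\alpha)\) is removed exactly when it makes an angle smaller than \(\arcsin\varepsilon\) with some point of \(S_X\cap\{f=\alpha\}\). The least angle between \(x\) and this set is \(\arcsin f(x)-\arcsin\alpha\). The formula follows, since \(\arcsin\alpha+\arcsin\varepsilon<\pi/2\).

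(ii) One inclusion is in Lemma~\ref{lem:bounds}. Let \(x\in S_X\) and \(f(x)<\beta_+\). Choose \(0<r<\varepsilon/(1-\varepsilon)\) with \(f(x)-r<\alpha(1+r)\). Take \(y_n\) as in \eqref{eq:daugavet} for \(x\) and \(-f\), and put \(v_n:=x+ry_n\). Then \(\|v_n\|\to1+r\) and \(f(v_n)\to f(x)-r\). For large \(n\), we have \(f(v_n)\le\alpha\|v_n\|\) and \(\|x-v_n\|=r<\varepsilon\|v_n\|\). Hence \(x\notin C(f,\alpha)^{-\varepsilon}\).
\end{proof}

\section{Almost Square Planes and the Daugavet Property}

In this section we treat the spaces which are not uniformly non-square. The hypothesis on reductions will be used in the following form.

\begin{definition}
A number \(\beta\in(0,1)\) is a \emph{stable level} of \(X\) if there is an admissible pair \((\alpha,\varepsilon)\) with \(\beta_+(\alpha,\varepsilon)=\beta\) such that \(C(f,\alpha)^{-\varepsilon}\) is a Bishop--Phelps cone for every \(f\in S_{X^*}\).
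\end{definition}

\subsection{Faces in an Ultrapower}

Fix a free ultrafilter \(\cU\) on \(\N\), and let \(\cX\) be the ultrapower of \(X\). Its elements are classes of bounded sequences \(x=(x_n)\), with \(\|x\|=\lim_\cU\|x_n\|\). The ultrapower of \(X^*\) embeds isometrically in \(\cX^*\) through \(f(x):=\lim_\cU f_n(x_n)\). Let \(\cF\) be its unit sphere. For \(f\in\cF\), consider the face
\[
A_f:=\{y\in B_\cX:f(y)=1\}.
\]
Choosing representatives termwise shows that each \(A_f\) is nonempty, and that each point of \(S_\cX\) lies in some \(A_f\).

Unit vectors \(x_1,\dots,x_m\) are called \emph{cofacial} if they lie in a common face \(A_g\). This is equivalent to \(\|x_1+\dots+x_m\|=m\). A convex combination is \emph{proper} if all its weights are positive. We shall often use the following fact: if a proper convex combination of unit vectors lies in \(A_g\), then each of them lies in \(A_g\).

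For \(f_1,\dots,f_m\in\cF\), let \(L(f_1,\dots,f_m)\) be the set of all \(x\in S_\cX\) for which there exist \(y_i\in A_{f_i}\) with \(x,y_1,\dots,y_m\) cofacial.

\begin{lemma}\label{lem:closed}
The set \(L(f_1,\dots,f_m)\) is closed.
\end{lemma}

\begin{proof}
The function
\[
\Psi(x):=\sup\Bigl\{\Bigl\|x+\sum_iy_i\Bigr\|+\sum_if_i(y_i):\ y_1,\dots,y_m\in B_\cX\Bigr\}
\]
is \(1\)-Lipschitz. The supremum is attained: it suffices to solve the corresponding problem in \(X\) up to \(1/n\) in the \(n\)th coordinate. Hence \(L(f_1,\dots,f_m)=\{x\in S_\cX:\Psi(x)=2m+1\}\).
\end{proof}

\noindent At a stable level, membership in \(L(-f)\) is a linear condition, and two suitable points are enough to control it.

\begin{lemma}\label{lem:twopoint}
Let \(\beta\) be a stable level, let \(f\in\cF\), and put \(\Lambda:=\{x\in S_\cX:f(x)=\beta\}\). If there are \(x_1,x_2\in\Lambda\cap L(-f)\) with \(\|x_1+x_2\|<2\), then \(\Lambda\subset L(-f)\).
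\end{lemma}

\begin{proof}
Let \((\alpha,\varepsilon)\) correspond to \(\beta\), and put \(r_0:=\varepsilon/(1-\varepsilon)\). Then
\[
r_0=\varepsilon(1+r_0),\qquad \beta=\alpha(1+r_0)+r_0.
\]
Write \(f=(f_n)\) with \(f_n\in S_{X^*}\), and \(C(f_n,\alpha)^{-\varepsilon}=C(k_n)\). Lemma~\ref{lem:bounds} gives \(1/\beta\le\|k_n\|\le1/\beta_-\), so \(k:=(k_n)\) belongs to \(\cX^*\). For every \(x\in\cX\), we claim that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if \(f(x)>\beta\|x\|\), then \(k(x)\ge\|x\|\);
\item if \(f(v)<\alpha\|v\|\) and \(\|x-v\|<\varepsilon\|v\|\) for some \(v\in\cX\), then \(k(x)\le\|x\|\);
\item if \(k(x)\le\|x\|\), then \(f(v)\le\alpha\|v\|\) and \(\|x-v\|\le\varepsilon\|v\|\) for some \(v\in\cX\).
\end{enumerate}
Statements (a) and (b) follow termwise from Lemmas~\ref{lem:bounds} and~\ref{lem:apollonius}. For (c), choose \(\eta>0\) and \(u_n\in S_X\) with \(k_n(u_n)\ge1+\eta\). Put
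\[
\delta_n:=\max\{k_n(x_n)-\|x_n\|,0\}+1/n,\qquad x_n':=x_n-\eta^{-1}\delta_nu_n.
\]
Then \((x_n')\) represents \(x\), and \(k_n(x_n')<\|x_n'\|\). Lemma~\ref{lem:apollonius} gives \(v_n\) with \(f_n(v_n)\le\alpha\|v_n\|\) and \(\|x_n'-v_n\|<\varepsilon\|v_n\|\). This sequence is bounded because \(\varepsilon<1\), and \(v:=(v_n)\) proves (c).

Let \(x\in\Lambda\). Apply (a) to \(x+tu\), with \(u\in A_f\), and let \(t\downarrow0\). This gives \(k(x)\ge1\). We now show that
\begin{equation}\label{eq:equality}
k(x)=1\quad\Longleftrightarrow\quad x\in L(-f).
\end{equation}
Suppose that \(k(x)=1\). Take \(v\) from (c), and let \(r:=\|x-v\|\). From \(r\le\varepsilon\|v\|\le\varepsilon(1+r)\) we get \(r\le r_0\). Hence
\[
\beta=f(v)+f(x-v)\le\alpha(1+r)+r\le\beta.
\]
It follows that \(f(x-v)=r=r_0\) and \(\|v\|=1+r_0\). Thus \(y:=(v-x)/r_0\) lies in \(A_{-f}\), and \(\|x+r_0y\|=1+r_0\). So \(x\) and \(y\) are cofacial.

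Conversely, let \(x\) be cofacial with \(y\in A_{-f}\). For \(t>0\), the vector \(v:=x+(r_0+t)y\) has norm \(1+r_0+t\), and
\[
f(v)=\alpha(1+r_0)-t<\alpha\|v\|,\qquad \|x+ty-v\|=r_0<\varepsilon\|v\|.
\]
By (b), \(k(x+ty)\le\|x+ty\|\). Letting \(t\downarrow0\) completes the proof of \eqref{eq:equality}.

By \eqref{eq:hull}, \(k\ge1\) on \(B_\cX\cap\{f=\beta\}\). Equality holds at \((x_1+x_2)/2\), which is an interior point of \(B_\cX\). An affine function with a local minimum is constant, so \(k=1\) on the hyperplane \(\{f=\beta\}\). The conclusion follows from \eqref{eq:equality}.
\end{proof}

\subsection{Propagation of Faces of Diameter Two}

In this subsection we assume that \(\dim X\ge3\) and that, for some \(\beta_0\in[0,1)\), every \(\beta\in(\beta_0,1)\) is a stable level. Put
\[
\cD:=\{f\in\cF:\ \|a-b\|=2\text{ for some }a,b\in A_f\}.
\]
Clearly \(\cD=-\cD\).

\begin{lemma}\label{lem:D}
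Let \(f\in\cF\) and \(\beta\in(\beta_0,1)\). The following statements are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(f\in\cD\).
\item There are \(x_1,x_2\in L(-f)\) with \(f(x_1)=f(x_2)=\beta\) and \(\|x_1+x_2\|<2\).
\item Every \(x\in S_\cX\) with \(f(x)=\beta\) belongs to \(L(f,-f)\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i)\(\Rightarrow\)(ii). Let \(a,b\in A_f\) with \(\|a-b\|=2\). The vectors
\[
x_1:=\tfrac{1+\beta}2a-\tfrac{1-\beta}2b,\qquad x_2:=\tfrac{1+\beta}2b-\tfrac{1-\beta}2a
\]
have norm one and are cofacial with \(-b\) and \(-a\), respectively. Moreover, \(f(x_1)=f(x_2)=\beta\) and \(\|x_1+x_2\|=2\beta\).

(ii)\(\Rightarrow\)(iii). By Lemma~\ref{lem:twopoint}, \(x\) is cofacial with some \(a\in A_{-f}\). A proper convex combination \(x'\) of \(x\) and \(a\) satisfies \(f(x')=-\beta\). The same lemma gives \(-x'\in L(-f)\), so \(x'\) is cofacial with some \(b\in A_f\). Hence \(x,a,b\) are cofacial.

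(iii)\(\Rightarrow\)(i). Such a point \(x\) exists by \eqref{eq:hull}. Hence there are cofacial vectors \(b\in A_f\) and \(a\in A_{-f}\). The points \(b\) and \(-a\) of \(A_f\) are at distance two.
\end{proof}

\noindent The next lemma is where the third dimension enters.

\begin{lemma}\label{lem:open}
If \(f\in\cD\), \(h\in\cF\) and \(\|h-f\|<1-\beta_0\), then \(h\in\cD\).
\end{lemma}

\begin{proof}
We may assume that \(h\ne f\). Then \(f\) and \(h\) are linearly independent. Fix \(\beta\) with \(\beta_0<\beta<1-\|h-f\|\), and fix \(y_0\in A_h\). Note that \(f(y_0)>\beta_0\), and that \(h<-\beta\) on \(A_{-f}\).

Choose \(u_0\in\cX\) with \(f(u_0)=0<h(u_0)\). For \(t>0\) we have \(\|y_0+tu_0\|>1\). So, for small \(t>0\), the value of \(f\) at \((y_0+tu_0)/\|y_0+tu_0\|\) lies in \((\beta_0,1)\). By Lemmas~\ref{lem:D} and~\ref{lem:closed}, \(y_0\in L(f,-f)\). Thus there are \(a\in A_{-f}\), \(b\in A_f\) and \(g\in\cF\) with \(y_0,a,b\in A_g\). Since \(\|b-a\|\ge f(b-a)=2\), we have \(g\in\cD\).

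As \(\dim\cX\ge3\), there is \(u\ne0\) with \(f(u)=g(u)=0\) and \(h(u)\ge0\). Let \(t_0\) be the largest \(t\ge0\) with \(\|y_0+tu\|\le1\), and put \(y:=y_0+t_0u\). Then
\[
y\in A_g\cap A_h,\qquad f(y)>\beta_0,\qquad \|y+tu\|>1\quad\forall t>0.
\]
For small \(t>0\), both \(f\) and \(g\) take values in \((\beta_0,1)\) at \(y_t:=(y+tu)/\|y+tu\|\). By Lemma~\ref{lem:D} for \(g\), the point \(y_t\) is cofacial with a point of \(A_{-g}\). At a proper convex combination of these two points close to \(y_t\), the value of \(f\) is still in \((\beta_0,1)\). By Lemma~\ref{lem:D} for \(f\), that combination lies in \(L(-f)\). Hence \(y_t\in L(-g,-f)\), and Lemma~\ref{lem:closed} gives \(y\in L(-g,-f)\).

We therefore have \(z\in A_{-g}\) and \(a'\in A_{-f}\) such that \(y,z,a'\) are cofacial. The points \(y,-z,a\) are cofacial too, because they lie in \(A_g\). Since \(h(a),h(a')<-\beta<h(y)\), there are proper convex combinations \(x_1\) of \(y,z,a'\) and \(x_2\) of \(y,-z,a\) with
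\[
h(x_1)=h(x_2)=-\beta.
\]
Both are cofacial with \(y\), so they belong to \(L(h)\). If \(\mu_1,\mu_2>0\) are the weights of \(z\) and \(-z\), then
\[
\|x_1+x_2\|\le(1-\mu_1)+(1-\mu_2)+|\mu_1-\mu_2|<2.
\]
Lemma~\ref{lem:D}, applied to \(-h\), gives \(-h\in\cD\). Hence \(h\in\cD\).
\end{proof}

\noindent It remains to travel along the connected set \(\cF\).

\begin{theorem}\label{thm:square}
Suppose that \(\dim X\ge3\) and that every \(\beta\) in some interval \((\beta_0,1)\) is a stable level. If \(X\) is not uniformly non-square, then \(X\) has the Daugavet property.
\end{theorem}

\begin{proof}
There are \(a,b\in S_\cX\) with \(\|a+b\|=\|a-b\|=2\), so \(\cD\ne\varnothing\). Any two elements of \(\cF\) are joined by a finite chain in \(\cF\) with steps shorter than \(1-\beta_0\). By Lemma~\ref{lem:open}, \(\cD=\cF\).

Let \(x\in S_\cX\) and \(f\in\cF\). Take such a chain \(f_0,\dots,f_m=f\) with \(x\in A_{f_0}\). Then \(x\in L(f_0)\). Suppose that \(x\) is cofacial with some \(y\in A_{f_i}\). Since \(f_{i+1}(y)>\beta_0\), some proper convex combination \(x'\) of \(x\) and \(y\) satisfies \(f_{i+1}(x')>\beta_0\). Then \(x'\in L(f_{i+1})\): this is trivial if \(f_{i+1}(x')=1\), and follows from Lemma~\ref{lem:D} otherwise. Hence \(x\in L(f_{i+1})\).

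By induction, \(x\in L(f)\). When \(x\) and \(f\) are given by constant sequences, this yields \eqref{eq:daugavet}.
\end{proof}

\section{Reflexive Spaces and Inner Products}

We now turn to the second case. We first prove a characterization of inner product spaces that makes no reference to cones, and then derive its hypothesis from the reductions of half-spaces.

\subsection{Symmetry of Orthogonality up to a Linear Term}

\begin{definition}
The space \(X\) has \emph{property} (S) if, whenever \(y\in S_X\), \(f\in S_{X^*}\) and \(f(y)=1\), there is a linear functional \(\ell\) on \(\ker f\) such that
\[
\|w+ty\|^2\ge\|w\|^2+2t\,\ell(w)\qquad\forall w\in\ker f,\quad\forall t\in\R.
\]
\end{definition}

If one requires \(\ell=0\), this is the symmetry of Birkhoff orthogonality. We measure the failure of the parallelogram law by
\[
\Delta(p,p'):=\|p+p'\|^2+\|p-p'\|^2-2\|p\|^2-2\|p'\|^2.
\]

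\noindent Turning a plane through half a revolution about one of its lines produces a reflection that preserves \(\Delta\).

\begin{lemma}\label{lem:reflection}
Suppose that \(\dim X\ge3\) and that \(X\) has property \textup{(S)}. Let \(\Pi\subset X\) be a two-dimensional subspace and let \(x_0\in\Pi\setminus\{0\}\). There is a linear map \(T:\Pi\to\Pi\) such that
\[
Tx_0=x_0,\qquad\det T=-1,\qquad\|T-\Id\|\le2\pi,
\]
and \(\Delta(Tp,Tp')=\Delta(p,p')\) for all \(p,p'\in\Pi\).
\end{lemma}

\begin{proof}
Choose a three-dimensional subspace \(E\supset\Pi\). Let \(q:E\to Z:=E/\R x_0\) be the quotient map, and give \(Z\) the quotient norm. Pick \(w_0\in\Pi\) such that \(z_0:=qw_0\) has norm one.

By John's theorem, we may identify \(Z\) with \(\R^2\) so that \(|z|\le\|z\|\le\sqrt2\,|z|\), where \(|\cdot|\) is the Euclidean norm. The antinorm (see \cite{MS})
\[
\|z\|_a:=\max\{\det(z,u):u\in B_Z\}
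\]
satisfies \(|z|/\sqrt2\le\|z\|_a\le|z|\). Hence the symmetric convex curve \(\{\|z\|_a=\|z_0\|_a\}\) lies in the Euclidean disc of radius \(\sqrt2\). Let \(z:[0,1]\to Z\) be a constant-speed parametrization of one half of it, from \(z_0\) to \(-z_0\). Its Euclidean length is at most \(\sqrt2\,\pi\), so \(\int_0^1\|z'(t)\|\,dt\le2\pi\).

Let \(t\in(0,1)\) be a point of differentiability, and choose \(u\in S_Z\) with \(\det(z(t),u)=\|z(t)\|_a\). The function \(\det(z(\cdot),u)\) is maximal at \(t\), so \(z'(t)\in\R u\). Also, \(\det(z(t),u+\mu z(t))=\|z(t)\|_a\) implies \(\|u+\mu z(t)\|\ge1\). Consequently,
\begin{equation}\label{eq:anticircle}
\|z'(t)+\mu z(t)\|\ge\|z'(t)\|\qquad\forall\mu\in\R.
\end{equation}

We lift this curve to \(E\). For \(\zeta\in Z\), the representatives of \(\zeta\) of least norm form a compact segment parallel to \(x_0\), possibly a point. Fix \(\xi\in E^*\) with \(\xi(x_0)=1\), and let \(\sigma(\zeta)\) be the point of that segment where \(\xi\) is least. Then \(\xi\circ\sigma\) is lower semicontinuous, so \(\sigma\) is Borel. Define
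\[
v(t):=\sigma(z'(t)),\qquad w(t):=w_0+\int_0^tv(r)\,dr,
\]
and let \(T_t:\Pi\to E\) be given by \(T_t(\lambda x_0+\mu w_0):=\lambda x_0+\mu w(t)\).

We have \(qw(t)=z(t)\), and in particular \(w(1)\in-w_0+\R x_0\). So \(T:=T_1\) maps \(\Pi\) onto itself, fixes \(x_0\), and has determinant \(-1\). Since \(|\mu|\le\|\lambda x_0+\mu w_0\|\), we also have \(\|T-\Id\|\le\|w(1)-w_0\|\le2\pi\).

For almost every \(t\), we have \(w'(t)=v(t)\ne0\), and \eqref{eq:anticircle} gives
\[
\|v(t)+\lambda x_0+\mu w(t)\|\ge\|z'(t)\|=\|v(t)\|\qquad\forall\lambda,\mu\in\R.
\]
By the Hahn--Banach theorem, some \(f\in S_{X^*}\) norms \(v(t)\) and vanishes on \(T_t\Pi\). Property (S) then provides a linear functional \(\ell_t\) on \(\Pi\) with
\[
\|T_tp+rv(t)\|^2\ge\|T_tp\|^2+r\,\ell_t(p)\qquad\forall p\in\Pi,\quad\forall r\in\R.
\]
Fix \(p=\lambda x_0+\mu w_0\). The Lipschitz function \(\phi_p(t):=\|T_tp\|^2\) satisfies
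\[
\phi_p(t+r)=\|T_tp+r\mu v(t)\|^2+o(r)\ge\phi_p(t)+r\mu\,\ell_t(p)+o(r)
\]
as \(r\to0\) from either side. Hence \(\phi_p'(t)=\mu\,\ell_t(p)\) for almost every \(t\).

The expression \(\mu\,\ell_t(p)\) is a quadratic form in \(p\), and so it obeys the parallelogram law. Thus, for fixed \(p,p'\in\Pi\), the Lipschitz function \(t\mapsto\Delta(T_tp,T_tp')\) has derivative zero almost everywhere. Its values at \(0\) and \(1\) therefore coincide.
\end{proof}

\noindent These reflections force \(\Delta\) to be invariant under rotations.

\begin{theorem}\label{thm:S}
A normed space of dimension at least three with property \textup{(S)} is an inner product space.
\end{theorem}

\begin{proof}
Fix a two-dimensional subspace \(\Pi\). Let \(\Gamma\) be the group of linear maps of \(\Pi\) which have determinant \(\pm1\) and preserve \(\Delta\). It is closed in \(GL(\Pi)\), and it is uncountable by Lemma~\ref{lem:reflection}. Hence it is a Lie group with nonzero Lie algebra \(\mathfrak g\subset\mathfrak{sl}(\Pi)\).

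Let \(\mathcal L\) be the set of lines invariant under every element of \(\mathfrak g\). A nonzero traceless map has at most two invariant lines, so \(\mathcal L\) is finite. Since \(T\mathfrak gT^{-1}=\mathfrak g\) for \(T\in\Gamma\), the group \(\Gamma\) permutes \(\mathcal L\).

Suppose that \(\R e\in\mathcal L\). Take \(x_n\in\Pi\setminus\R e\) with \(x_n\to e\), and let \(T_n\in\Gamma\) be the map of Lemma~\ref{lem:reflection} that fixes \(x_n\). Then
\[
\|T_ne-e\|=\|(T_n-\Id)(e-x_n)\|\le2\pi\|e-x_n\|\to0.
\]
As \(\mathcal L\) is finite, \(e\) is an eigenvector of \(T_n\) for large \(n\). It is independent of \(x_n\), and \(\det T_n=-1\), so \(T_ne=-e\). This contradiction shows that \(\mathcal L=\varnothing\).

Every two-dimensional subalgebra of \(\mathfrak{sl}_2(\R)\) is conjugate to the upper triangular one. Thus either \(\mathfrak g=\mathfrak{sl}(\Pi)\), or \(\mathfrak g\) is spanned by a map without real eigenvalues. In both cases there is \(A\in\mathfrak g\) with \(A^2=-\Id\). The maps \(R_\theta:=\exp(\theta A)\in\Gamma\) are the rotations of a Euclidean structure on \(\Pi\). The function
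\[
F(p):=\frac1{2\pi}\int_0^{2\pi}\|R_\theta p\|^2\,d\theta
\]
is rotation invariant and homogeneous of degree two, so it is a quadratic form. Averaging the identity \(\Delta(p,p')=\Delta(R_\theta p,R_\theta p')\) gives
\[
\Delta(p,p')=F(p+p')+F(p-p')-2F(p)-2F(p')=0.
\]
Since \(\Pi\) was arbitrary, the parallelogram law holds in \(X\).
\end{proof}

\subsection{From Reductions of Half-spaces to Property (S)}

In the reflexive case, approximate agreement with Bishop--Phelps cones along a sequence of scales already forces an inner product.

\begin{theorem}\label{thm:reflexive}
Suppose that \(\dim X\ge3\), that the completion of \(X\) is reflexive, and that \(X\) is not an inner product space. Then there exist \(f\in S_{X^*}\) and \(\gamma>0\) such that, for all sufficiently large \(s\), no \(k\in X^*\) satisfies
\[
H_f^{-1/s}\subset C(k)\subset H_f^{-1/(s+\gamma)}.
\]
\end{theorem}

\begin{proof}
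Assume the contrary. By \eqref{eq:halfspace}, for each \(f\in S_{X^*}\) there are \(s_n\to\infty\) and \(k_n\in X^*\) such that, whenever \(f(x)=1\),
\begin{equation}\label{eq:sandwich}
\begin{aligned}
N_f(x)<s_n\quad&\Longrightarrow\quad k_n(x)\ge\|x\|,\\
N_f(x)>s_n+1/n\quad&\Longrightarrow\quad k_n(x)\le\|x\|.
\end{aligned}
\end{equation}
By continuity and density, these implications hold in the completion. So we may assume that \(X\) is reflexive. We shall verify property (S), which contradicts Theorem~\ref{thm:S}.

Let \(G\subset S_{X^*}\) be the dense set on which the dual norm is Fr\'echet differentiable. Write \(y_f\in S_X\) for the derivative at \(f\in G\).

\smallskip
\emph{Step 1. For each \(f\in G\) there is \(\ell_f\in B_{X^*}\) such that}
\begin{equation}\label{eq:odd}
\ell_f(w)=\tfrac12\bigl(\tau(w,y_f)-\tau(w,-y_f)\bigr)\le\tau(w,y_f)\qquad\forall w\in S_X\cap\ker f.
\end{equation}
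Write \(y:=y_f\). For \(r>2\), put
\[
\omega(r):=\sup\{\|z-f(z)y\|:z\in B_X,\ f(z)>1-2/r\}.
\]
This function is nonincreasing, and tends to zero by Theorem~\ref{thm:classical}(iii). Let \(w\in S_X\cap\ker f\). The operator \(\Id-f\otimes(y+rw)\) sends \(z\) to \(z-f(z)y-rf(z)w\). For \(z=y\), the image has norm \(r\). For \(z\in B_X\) with \(0\le f(z)\le1-2/r\), it has norm at most \(r\). It follows that
\[
r\le N_f(y+rw)\le r+\omega(r).
\]
Letting \(r\to\infty\) in \eqref{eq:sandwich}, for \(w\) and for \(-w\), gives \(|k_n(w)|\le1\). So the function \(r\mapsto k_n(y+rw)-\|y+rw\|\) is \(2\)-Lipschitz.

For large \(n\), put \(\eta_n:=\omega(s_n-1)+2/n<1\). By \eqref{eq:sandwich}, this function is nonnegative at \(s_n-\eta_n\) and nonpositive at \(s_n+\eta_n\). The same holds with \(-w\) in place of \(w\). Hence
\[
\bigl|k_n(y)\pm s_nk_n(w)-\|s_nw\pm y\|\bigr|\le2\eta_n\to0.
\]
Since \(\|sw\pm y\|-s\to\tau(w,\pm y)\) as \(s\to\infty\), subtraction yields
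\[
s_nk_n(w)\to\tfrac12\bigl(\tau(w,y)-\tau(w,-y)\bigr).
\]
Thus \(s_nk_n\) converges pointwise on \(\ker f\) to a linear functional of norm at most one. Let \(\ell_f\) be a norm-preserving extension. The inequality in \eqref{eq:odd} follows from \(\tau(w,y)+\tau(w,-y)\ge0\).

\smallskip
From now on, fix arbitrary \(y\in S_X\) and \(f\in S_{X^*}\) with \(f(y)=1\).

\smallskip
\emph{Step 2. For every \(\delta>0\), one has \(y\in\cl\co\{y_h:h\in G,\ \|h-f\|<\delta\}\).}

Otherwise there are \(g\in S_{X^*}\) and \(c>0\) with \(g(y_h)\le g(y)-3c\) for all these \(h\). For \(t>0\), choose a positive multiple \(h'\) of some \(h\in G\) with \(\|h'-f-tg\|<tc\). If \(t\) is small, then \(\|h-f\|<\delta\). Since \(h'\) attains its norm at \(y_h\) and \(f\) attains its norm at \(y\),
\[
0\le(h'-f)(y_h-y)\le t\,g(y_h-y)+2tc\le-tc,
\]
which is absurd.

\smallskip
\emph{Step 3. Property \textup{(S)} holds for \(y\) and \(f\).}

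By Step~2, there are finite convex combinations \(\bar y_n:=\sum_i\lambda_{n,i}y_{h_{n,i}}\) converging to \(y\), with \(h_{n,i}\in G\) and \(\|h_{n,i}-f\|<1/n\). Put \(\bar\ell_n:=\sum_i\lambda_{n,i}\ell_{h_{n,i}}\), and let \(\ell\) be a weak\(^*\) cluster point of \((\bar\ell_n)\). Let \(Q:=\Id-f\otimes y\), which is a projection onto \(\ker f\).

Let \(w\in S_X\cap\ker f\) be a point at which the norm \emph{of the subspace} \(\ker f\) is Fr\'echet differentiable, with derivative \(g_0\in(\ker f)^*\). We claim that
\begin{equation}\label{eq:limsup}
\limsup_j\bigl(\ell_{h_j}(w)-g_0(Qy_{h_j})\bigr)\le\tau(w,y)
\end{equation}
for every sequence \((h_j)\subset G\) converging to \(f\).

Write \(y_j:=y_{h_j}\). Then \(f(y_j)\to1\), and the vectors \(w_j:=w-h_j(w)y_j\in\ker h_j\) converge to \(w\). By \eqref{eq:odd}, there are \(g_j\in S_{X^*}\) with \(g_j(w_j)=\|w_j\|\) and \(\ell_{h_j}(w_j)\le\|w_j\|g_j(y_j)\). We have \(g_j(w)\to1\), so the restrictions of \(g_j\) to \(\ker f\) converge in norm to \(g_0\), by Theorem~\ref{thm:classical}(iii). Using \(y_j=f(y_j)y+Qy_j\), we obtain
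\[
\ell_{h_j}(w)\le g_j(y_j)+o(1)=g_j(y)+g_0(Qy_j)+o(1).
\]
Finally, \(tg_j(y)\le\|w+ty\|-g_j(w)\) for all \(t>0\), and so \(\limsup_jg_j(y)\le\tau(w,y)\). This proves \eqref{eq:limsup}.

Taking convex combinations in \eqref{eq:limsup} gives
\[
\limsup_n\bigl(\bar\ell_n(w)-g_0(Q\bar y_n)\bigr)\le\tau(w,y).
\]
Since \(Q\bar y_n\to0\), it follows that \(\ell(w)\le\tau(w,y)\). Hence, for \(t\ge0\),
\[
\|w+ty\|^2\ge2\|w+ty\|-1\ge1+2t\,\ell(w).
\]
By Theorem~\ref{thm:classical}(ii), such points \(w\) are dense in \(S_X\cap\ker f\). Continuity, homogeneity and the substitution \((w,t)\mapsto(-w,-t)\) now give property (S).
\end{proof}

\noindent In concrete spaces, Step~1 identifies a suitable half-space.

\begin{example}
Let \(X=\ell_p^3\), with \(1<p<\infty\) and \(p\ne2\). The conclusion of Theorem~\ref{thm:reflexive} holds for \(H_f=\{x:x_1+x_2+x_3\ge0\}\).
\end{example}

\begin{proof}
Here \(y_f\) is a positive multiple of \((1,1,1)\). If the conclusion failed, \eqref{eq:odd} would show that
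\[
w\mapsto\|w\|^{2-p}\sum_i|w_i|^{p-1}\operatorname{sgn}w_i
\]
is linear on \(\ker f\). This function is invariant under permutations of the coordinates, so it would vanish. At \(w=(2,-1,-1)\), however, the sum equals \(2^{p-1}-2\ne0\).
\end{proof}

\section{A Dichotomy Theorem for Interior Reductions}

We now combine the results of Sections~3--5.

\begin{theorem}[Hilbert--Daugavet dichotomy]\label{thm:main}
For a real normed space \(X\) with \(\dim X\ge3\), the following statements are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(X\) is an inner product space or has the Daugavet property.
\item For every Bishop--Phelps cone \(K=C(f,\alpha)\) and every \(0<\varepsilon<(1-\alpha)/2\), the reduction \(K^{-\varepsilon}\) is a Bishop--Phelps cone.
\item There is a sequence \(\varepsilon_n\downarrow0\) such that \textup{(ii)} holds with \(\varepsilon\) restricted to the terms of this sequence.
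\item For every \(f\in S_{X^*}\) and every \(0<\varepsilon<1/2\), the reduction \(H_f^{-\varepsilon}\) is a Bishop--Phelps cone.
\item For every Bishop--Phelps cone \(K=C(f,\alpha)\) and all \(0<\varepsilon<\varepsilon'<(1-\alpha)/2\), the pair \((K^{-\varepsilon'},K^{-\varepsilon})\) has the SSP.
\item \(\|\Id-P_1\|=\|\Id-P_2\|\) whenever \(P_1\) and \(P_2\) are rank-one projections with the same kernel and the same norm.
\end{enumerate}
In this case, the reductions are given by Proposition~\ref{prop:formulas}.
\end{theorem}

\begin{proof}
We prove (i)\(\Rightarrow\)(v)\(\Rightarrow\)(ii)\(\Rightarrow\)(iii)\(\Rightarrow\)(i) and (i)\(\Rightarrow\)(vi)\(\Rightarrow\)(iv)\(\Rightarrow\)(i).

(i)\(\Rightarrow\)(v). By Proposition~\ref{prop:formulas}, \(K^{-\varepsilon}=C(f,\beta)\) and \(K^{-\varepsilon'}=C(f,\beta')\), with \(0<\beta<\beta'<1\). On the two convex hulls in the definition of the SSP we have \(f\ge\beta'\) and \(f\le\beta\), respectively.

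(v)\(\Rightarrow\)(ii) is Lemma~\ref{lem:limits}(a), and (ii)\(\Rightarrow\)(iii) is trivial.

(iii)\(\Rightarrow\)(i). We may assume that \(\varepsilon_1<1/2\). As \(\alpha\) runs over \((0,1-2\varepsilon_1)\), the numbers \(\beta_+(\alpha,\varepsilon_1)\) fill the interval \((\varepsilon_1/(1-\varepsilon_1),1)\), and all of them are stable levels. If \(X\) is not uniformly non-square, it has the Daugavet property by Theorem~\ref{thm:square}.

Otherwise, the completion of \(X\) is uniformly non-square, and hence reflexive. By Lemma~\ref{lem:limits}(b), \(H_f^{-\varepsilon_n}\) is a Bishop--Phelps cone for all \(f\) and \(n\). Theorem~\ref{thm:reflexive}, with \(s=1/\varepsilon_n\), shows that \(X\) is an inner product space.

(i)\(\Rightarrow\)(vi). For a rank-one projection \(P\), one has \(\|\Id-P\|=\|P\|\) in an inner product space \cite{Szyld}, and \(\|\Id-P\|=1+\|P\|\) under the Daugavet property.

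(vi)\(\Rightarrow\)(iv). Let \(f\in S_{X^*}\) and \(s:=1/\varepsilon>2\). By (vi), the value of \(N_f(x)\) on the hyperplane \(\{f=1\}\) depends only on \(\|x\|\). The set
\[
M:=\{x:f(x)=1,\ N_f(x)\le s\}
\]
is closed, convex and bounded. It contains every point of the hyperplane of norm at most \(s-1\). Put \(R:=\sup_{x\in M}\|x\|\ge s-1>1\). By connectedness, the norm takes every value in \([s-1,R)\) on \(M\). Hence \(M\) contains all points of the hyperplane of norm less than \(R\). Since \(M\) is closed, \(M=\{x:f(x)=1,\ \|x\|\le R\}\). By \eqref{eq:halfspace}, \(H_f^{-\varepsilon}=C(f,1/R)\).

(iv)\(\Rightarrow\)(i). Every \(\beta\in(0,1)\) has the form \(\beta_+(0,\varepsilon)\) with \(0<\varepsilon<1/2\), and so is a stable level. As above, either Theorem~\ref{thm:square} or Theorem~\ref{thm:reflexive} applies.
\end{proof}

\begin{remark}
Let \(\dim X\ge3\), and suppose that \(\|\Id-P\|=\varphi(\|P\|)\) for all rank-one projections, where \(\varphi\) is an arbitrary function on \([1,\infty)\). Theorem~\ref{thm:main} shows that either \(\varphi(t)=t\) for all \(t\), or \(\varphi(t)=1+t\) for all \(t\).
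\end{remark}

\noindent The assumption on the dimension cannot be dropped.

\begin{example}
Statements (ii)--(iv) of Theorem~\ref{thm:main} hold in every normed plane.
\end{example}

\begin{proof}
Let \((\alpha,\varepsilon)\) be admissible and \(K:=C(f,\alpha)\). By Proposition~\ref{prop:dual} and Lemma~\ref{lem:bounds}, the cone \(K^{-\varepsilon}\) is closed, convex and pointed, and has nonempty interior. So it is generated by two independent unit vectors \(u\) and \(v\). Define \(k\) by \(k(u)=k(v)=1\). The triangle inequality gives \(K^{-\varepsilon}\subset C(k)\), and then \(\|k\|>1\) by Lemma~\ref{lem:bounds}. Thus \(u\) and \(v\) span the two boundary rays of \(C(k)\), and \(C(k)=K^{-\varepsilon}\).
\end{proof}

\subsection{The Gap Needed for the SSP}

In reflexive spaces, the failure of statement (v) has a quantitative form for half-spaces.

\begin{corollary}\label{cor:gap}
\leavevmode
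\begin{enumerate}[label=\textup{(\roman*)}]
\item In every normed space, \((H_f^{-1/s},H_f^{-1/(s+\gamma)})\) has the SSP for all \(f\in S_{X^*}\), \(s>2\) and \(\gamma>2\).
\item If \(X\) is reflexive, \(\dim X\ge3\), and \(X\) is not a Hilbert space, then there are \(f\in S_{X^*}\) and \(\gamma>0\) for which this pair fails the SSP for all large \(s\).
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:bounds}, \(f\ge1/(s+1)\) on \(H_f^{-1/s}\cap S_X\), while \(f\le1/(s+\gamma-1)\) on \(\bd(H_f^{-1/(s+\gamma)})\cap S_X\). This gives (i). Part (ii) follows from Theorem~\ref{thm:reflexive} and Lemma~\ref{lem:ssp}.
\end{proof}

Thus a gap \(\varepsilon'-\varepsilon\) of order \(\varepsilon^2\) always suffices to separate two reductions of a half-space. This order cannot be improved in any reflexive non-Hilbert space of dimension at least three.

\subsection{Consequences for Co-radiant Sets}

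We recall the terminology of \cite{GM1}. A set \(\cK\not\ni0\) is \emph{co-radiant} if \(t\cK\subset\cK\) for all \(t\ge1\). Its \emph{radial profile} is \(\rho_\cK(v):=\inf\{t>0:tv\in\cK\}\), for \(v\in S_X\). The supremum of the finite values of \(\rho_\cK\) is denoted by \(\mathcal I_\cK\). It is finite exactly when \(\cK\) has a norm-base, and it is then the infimum of the radii of the norm-bases. The reductions of \(\cK\) are \(\cK^{-\varepsilon}:=\cK\cap(\cone\cK)^{-\varepsilon}\), and \(\cK\) is \emph{regular} if every nonempty reduction has a norm-base.

The sets
\[
\cK(f,\alpha,\lambda):=\{x:f(x)-\alpha\|x\|\ge\lambda\},\qquad f\in S_{X^*},\quad0<\alpha<1,\quad\lambda>0,
\]
are the zero sets of the separation residuals in \cite{GM1}, where their regularity is verified in the Euclidean plane. The next result covers all normed spaces, and determines when their reductions can be read from the radial profile.

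\begin{corollary}\label{cor:coradiant}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item In every normed space, \(\cK:=\cK(f,\alpha,\lambda)\) is regular. For \(0<\varepsilon<(1-\alpha)/2\),
\[
\frac{\lambda(1-\varepsilon)}{\varepsilon(1+\alpha)}\le\mathcal I_{\cK^{-\varepsilon}}\le\frac{\lambda(1+\varepsilon)}{\varepsilon(1-\alpha)}.
\]
The left inequality is an equality if \(X\) has the Daugavet property.
\item Let \(\dim X\ge3\). The set of directions \(S_X\cap\cone(\cK^{-\varepsilon})\) is a sublevel set of \(\rho_\cK\), for all \(\cK\) and \(\varepsilon\) as in \textup{(i)}, if and only if \(X\) is an inner product space or has the Daugavet property.
\end{enumerate}
\end{corollary}

\begin{proof}
The cone generated by \(\cK\) is \(\intt C(f,\alpha)\cup\{0\}\). It has the same boundary and the same reductions as \(C(f,\alpha)\). Hence the directions of \(\cK^{-\varepsilon}\) form the set \(S_X\cap C(f,\alpha)^{-\varepsilon}\). Moreover, \(\rho_\cK(v)=\lambda/(f(v)-\alpha)\) if \(f(v)>\alpha\), and \(\rho_\cK(v)=+\infty\) otherwise.

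By Lemma~\ref{lem:bounds}, the profile is at most \(\lambda/(\beta_--\alpha)\) on these directions, for every \(0<\varepsilon<1\). Since reductions decrease with \(\varepsilon\), this gives regularity, as well as the upper bound. If \(\beta_+<1\), the directions include a vector with \(f(v)=\beta_+\), which gives the lower bound \(\lambda/(\beta_+-\alpha)\). The equality statement follows from Proposition~\ref{prop:formulas}(ii).

For (ii), note that \(\{\rho_\cK\le r\}=S_X\cap C(f,\alpha+\lambda/r)\) for \(r>0\). If this set equals \(S_X\cap C(f,\alpha)^{-\varepsilon}\), then \(\alpha+\lambda/r\le\beta_+<1\), and the reduction is a Bishop--Phelps cone. Theorem~\ref{thm:main} gives one implication, and Proposition~\ref{prop:formulas} gives the other.
\end{proof}

\section{Conclusions and Future Research}

In dimension at least three, interior reduction preserves Bishop--Phelps cones in exactly two classes of spaces, and each class has an explicit rule for the new aperture. Outside these classes, some nested reductions of a single Bishop--Phelps cone fail the SSP. In particular, among the spaces \(L_p[0,1]\), \(1\le p\le\infty\), the family is preserved precisely for \(p=1\), \(p=2\) and \(p=\infty\).

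Our arguments leave three natural problems unresolved. First, one value of \(\varepsilon\) suffices in Theorem~\ref{thm:main}(iii) when the space is not uniformly non-square, but we do not know whether it suffices in general, even in dimension three. Second, one may assume only that \(H_f^{-\varepsilon}\) is a Bishop--Phelps cone for \(\varepsilon\) below a threshold depending on \(f\). Theorem~\ref{thm:reflexive} settles this case for reflexive spaces, while the ultrapower argument needs a range of \(\varepsilon\) independent of \(f\). Third, the same question can be asked for the outer conic neighbourhoods used in \cite{Kas}.

\end{document}
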